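# How Far Is the Trivial Lifting from the Best One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-row cuts are usually built from a lattice-free set $B$ and strengthened by the trivial lifting, which need not give the best coefficients. We quantify the loss for every bounded $B$, in every dimension. We compare arbitrary liftings that are valid for all choices of the continuous columns with trivially lifted cuts from integer combinations of the same $m$ rows. If $B$ is maximal, then $m$ combinations lose at most a factor that depends only on $B$. Moreover, $k$ additional combinations reduce the loss exponentially in $k$, and $O(\log N)$ of them reproduce every lifting of $N$ variables. The last two bounds are optimal, up to constants depending on $B$ and on the fractional point, unless the trivial lifting is already the best one. If $B$ is not maximal, then $\Theta(N)$ combinations are needed in the worst case, and the loss decays no faster than quasi-polynomially.

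**Keywords** lifting · cutting planes · lattice-free sets

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

Cuts from several rows of a simplex tableau are commonly derived from the corner relaxation

$$x=f+\sum_{r\in R}r s_r+\sum_{w\in W}w y_w,\qquad x\in\mathbb Z^m,\quad s\in\mathbb R_+^R,\quad y\in\mathbb Z_+^W, \tag{1}$$

where $f\in\mathbb R^m\setminus\mathbb Z^m$ and $R,W\subseteq\mathbb R^m$ are finite. One first chooses a *lattice-free set* $B$, that is, a closed convex set with no integer point in its interior, such that $f\in\operatorname{int}B$. With $\psi$ the gauge of $B-f$, one then looks for coefficients $\pi(w)$ that make

$$\sum_{r\in R}\psi(r)s_r+\sum_{w\in W}\pi(w)y_w\ge1 \tag{2}$$

valid for (1). We call $\pi:W\to\mathbb R$ a *lifting* if (2) is valid for every $R$. If $B$ is a polytope, this is equivalent to validity for one $R$ that contains the rays from $f$ to the vertices of $B$. The usual choice is the *trivial lifting* [4, 16],

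$$\psi^*(w)=\inf_{z\in\mathbb Z^m}\psi(w+z).$$

Writing $Wy=\sum_w wy_w$ and $\pi y=\sum_w\pi(w)y_w$, we see that $\pi$ is a lifting exactly when

$$\pi y+\psi^*(-f-Wy)\ge1\qquad\forall y\in\mathbb Z_+^W. \tag{3}$$

Sequential, simultaneous and sequence-independent liftings are all included.

Fukasawa, Poirrier and Xavier [15] showed that $\psi^*$ can be evaluated in constant time when $B$ is a maximal lattice-free set in the plane. As they point out, this speed may be paid for with weaker coefficients. Nothing is lost when every lifting satisfies $\pi\ge\psi^*$, and we then say that the trivial lifting is *optimal*. For maximal sets this is the unique lifting property, studied in [2, 6]. Dey and Wolsey [12] proved that it holds for triangles of types 1 and 2, and fails for type-3 triangles and quadrilaterals. Basu, Dey and Paat [8] studied liftings when it fails. The approximation guarantees of [3, 5, 9] concern the choice of the lattice-free set. We know of no corresponding guarantee for the choice of the lifting.

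To measure the loss, we let the cut generator combine rows. For $U\in\mathbb Z^{M\times m}$, multiplying (1) by $U$ gives a corner relaxation with $M$ rows. An *$M$-row cut* is a trivially lifted cut of such a relaxation, obtained from any lattice-free set that contains $Uf$ in its interior. Repeated rows and zero rows are allowed. They matter because the trivial lifting shifts the columns of each row separately. Let $C_M$ be the set of points $(s,y)\ge0$ that satisfy all $M$-row cuts. For fixed $B$ and $f$, define:

- $\rho(N)$, the least $k\ge0$ such that (2) holds on $C_{m+k}$ for every $R$ and every lifting of at most $N$ columns;
- $e(k)$, the least $\varepsilon\ge0$ such that the left-hand side of (2) is at least $1-\varepsilon$ on $C_{m+k}$ for all $R$, $W$ and all liftings.

In this paper, we prove that bounded lattice-free sets fall into the three classes of Table 1. Each upper bound is attained by a single cut, and each lower bound holds against all cuts together. In particular, the loss decays exponentially if and only if $B$ is maximal.

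| Bounded lattice-free set $B$ | $\rho(N)$ | $e(k)$ |
|---|---|---|
| maximal, trivial lifting optimal | $0$ | $0$ |
| maximal, trivial lifting not optimal | $\Theta(\log N)$ | $2^{-\Theta(k)}$ |
| not maximal | $\Theta(N)$ | between $2^{-O(\log^4k)}$ and $O(k^{-1/m})$ |

*Table 1: The loss of the trivial lifting. Constants may depend on $B$ and $f$.*

For maximal $B$, we also show that with no additional row the loss is at most a factor depending only on $B$. In two dimensions this guarantee holds for $\psi^*$ itself. The dependence on $B$ cannot be removed, even among type-3 triangles.

Several ingredients come from earlier work. Conforti, Cornuéjols and Zambelli [10] described lifting by lattice-free sets with one new dimension per lifted variable, which corresponds to the bound $\rho(N)\le N$. Relaxations that keep only a few integrality constraints appear in [11, 20]. We also use perfect hashing [14], the midpoint argument for counting integer variables [19], and a rank bound based on the set systems of Frankl and Wilson [13], in the manner of [1, 18].

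Throughout, $B$ is bounded and logarithms are binary. The function $\psi^*$ is then periodic, subadditive and continuous. It vanishes only on $\mathbb Z^m$ and equals $\psi$ near the origin. Its maximum is the covering minimum $\mu=\min\{\gamma:\gamma(B-f)+\mathbb Z^m=\mathbb R^m\}$, which does not depend on $f$. Since $\psi^*$ is bounded, (3) implies that every lifting is nonnegative. We write $L=\max\{\psi(r):\|r\|_\infty\le1\}$.

## 2 Main construction

In this section, we show how to obtain an $(m+k)$-row cut from an integer matrix with $k$ rows. Translating a column by an integer vector affects neither (3) nor the coefficients of any $M$-row cut, so we do this freely.

The first proposition turns a relaxed version of (3) into a cut. Its penalty term keeps the fractional point in the interior of the new set, an issue treated by Zambelli [21].

**Proposition 1.** *Let $\pi\ge0$, $K\in\mathbb Z^{k\times W}$ and $\beta>0$. Suppose that*

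$$V(y,z):=\pi y+\psi(z-f-Wy)\ge\beta \tag{4}$$

*for all $z\in\mathbb Z^m$ and all $y\in\mathbb R_+^W$ with $Ky\in\mathbb Z^k$. Then some $(m+k)$-row cut has coefficients at most $\psi(r)/\beta$ and $\pi(w)/\beta$.*

*Proof.* For a constant $\Gamma>0$, define on $\mathbb R^m\times\mathbb R^k$ the finite, nonnegative, sublinear function

$$\psi'(v,t)=\frac1\beta\inf_{y\ge0}\big\{\pi y+\psi(v-Wy)+\Gamma\|t-Ky\|_1\big\}.$$

We claim that, for large $\Gamma$, we have $\psi'(z-f,t)\ge1$ for all integral $(z,t)$.

Suppose $t\in\operatorname{cone}(K)$. By Hoffman's bound [17], each $y\ge0$ is within distance $H\|t-Ky\|_1$ of some $y'\ge0$ with $Ky'=t$, where $H$ depends only on $K$. Since $V$ is Lipschitz in $y$, uniformly in $z$, the claim follows from (4). Now suppose $t\notin\operatorname{cone}(K)$. Then $t$ violates, by at least one, one of finitely many integer inequalities that describe the cone. So $\|t-Ky\|_1$ is bounded below by a positive constant, and the claim follows again.

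Therefore $\{x:\psi'(x-(f,0))\le1\}$ is lattice-free and contains $(f,0)$ in its interior. Let $U$ be the identity followed by $k$ zero rows. The resulting cut is as required, because $\psi'(r,0)\le\psi(r)/\beta$ and $\psi'(w,K_w)\le\pi(w)/\beta$. □

The second proposition shows that logarithmically many rows force a nonnegative vector of small sum to be integral.

**Proposition 2.** *For integers $T\ge2$ and $h\ge1$, there is a $0/1$ matrix $H$ with $T$ columns and at most $(h+1)^3\lceil\log T\rceil$ rows with the following property. If $t\in\mathbb R_+^T$ and $Ht$ is integral, then $\sum_jt_j$ is an integer. If this sum is also at most $h$, then $t$ is integral.*

*Proof.* Take $(h+1)\lceil\log T\rceil$ independent random maps from $\{1,\dots,T\}$ to a set of $(h+1)^2$ values. Each map fails to be injective on a given set of at most $h+1$ indices with probability less than $1/2$. There are at most $T^{h+1}$ such nonempty sets. Hence we can fix the maps so that each of these sets is mapped injectively by one of them.

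Let the rows of $H$ be the indicator vectors of the fibers of the maps. Adding the rows of one map shows that $\sum_jt_j$ is an integer. If $t$ has $h+1$ positive entries, some map places them in distinct fibers, each of positive integral weight, so $\sum_jt_j\ge h+1$. Otherwise, some map is injective on the support of $t$, and every positive entry of $t$ is an entry of $Ht$. □

## 3 Preprocessing the columns

Proposition 2 handles columns with large coefficients, since a point that violates (2) can use only a bounded amount of them. In this section, we show that maximality leaves little freedom for the remaining columns.

Let $B$ be bounded and maximal. Then $B$ is a polytope with an integer point in the relative interior of each facet [7]. Write

$$B=\{x:d_i(x)\ge0,\ i=1,\dots,\ell\},\qquad d_i(x)=b_i-a_ix,$$

with one inequality per facet, scaled so that $\max_Bd_i=1$. Then $\psi=\max_i\lambda_i$, where $\lambda_i(r)=a_ir/d_i(f)$. Choose integer points $z_1,\dots,z_\ell$ and $0<\sigma\le1$ such that

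$$d_i(z_i)=0,\qquad d_j(z_i)\ge\sigma\quad\text{for }j\ne i.$$

Let $\|v\|=\max_i|a_iv|$. By compactness, there is an integer $p$ such that, among any $p+1$ points of $\mathbb R^m/\mathbb Z^m$, two are at distance at most $\sigma/2$. Set

$$\theta=\frac{\sigma}{2p},\qquad P=p!,\qquad h=\max\{\lceil1/\theta\rceil,\ \ell P\}.$$

None of these constants depends on $f$.

It is known that liftings cannot improve on $\psi$ near the origin [6]. The next lemma combines a uniform version of this fact with the pigeonhole principle.

**Lemma 3.** *If $\pi$ is a lifting and $\pi(w)<\theta$, then there is $g\in\frac1P\mathbb Z^m$ with $\psi(w-g)\le\pi(w)$.*

*Proof.* Considering the points $0,w,\dots,pw$, we find $1\le n\le p$ and $z\in\mathbb Z^m$ such that $v=nw-z$ satisfies $\|v\|\le\sigma/2$. Let $c=n\pi(w)<\sigma/2$, and fix $i$. By (3), $\psi(z_i-f-v)\ge1-c$. For $j\ne i$, however,

$$a_j(z_i-f-v)=d_j(f)-d_j(z_i)-a_jv\le d_j(f)-\sigma/2<(1-c)d_j(f).$$

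Hence $\lambda_i(z_i-f-v)\ge1-c$, which means $\lambda_i(v)\le c$. This holds for every $i$, so $\psi(v)\le c$. Take $g=z/n$. □

The lemma sorts the columns into at most $P^m+1$ classes. Algorithm 4 builds the matrix $K$ class by class.

**Algorithm 4** (additional rows). *Input:* a lifting $\pi$ and a precision $\delta\ge0$.

1. For each $w$ with $\pi(w)<\theta$, take $g$ from Lemma 3. Translate $w$ and $g$ by the same integer vector so that $g\in[0,1)^m$, and put $w$ in the class $W_g$.
2. Translate the other columns into $[0,1)^m$ and put them in the class $W_*$.
3. Divide each class into *cells*. If $\delta=0$, the cells are single columns. Otherwise, they are the nonempty intersections of the class with the cubes of a grid of side $\delta$.
4. For each class, apply Proposition 2 with parameter $h$ to its cells, adding empty cells if there are fewer than two. Each row of $H$ selects some cells. Add to $K$ the indicator vector of their union.

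## 4 Strength analysis

In this section, we prove the upper bounds. We first assume only that $B$ is bounded, and then turn to maximal sets.

### 4.1 General lattice-free sets

**Theorem 5.** *If $B$ is a bounded lattice-free set, then $\rho(N)\le N$, and $e(k)\le mL/\lfloor k^{1/m}\rfloor$ for $k\ge1$.*

*Proof.* The first bound is Proposition 1 with $K$ the identity.

For the second, let $n=\lfloor k^{1/m}\rfloor$. Translate the columns into $[0,1)^m$ and divide this box into $n^m$ cubes. Let $K$ have one row per cube, indicating the columns in it, and pad it with zero rows.

Suppose $y\ge0$ and $Ky$ is integral. Without increasing $V(y,z)$, we may assume that $y$ is a vertex minimizing $\pi y$ among the nonnegative vectors with the same $Ky$ and $Wy$. The number of positive entries of $y$ then exceeds the number of cubes that it uses by at most $m$. In a cube with $j\ge1$ positive entries, the fractional parts add up to an integer that is at most $j-1$. So all the fractional parts add up to at most $m$.

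In each cube, move the fractional parts to the column of least coefficient. This makes $y$ integral, does not increase $\pi y$, and moves $Wy$ by at most $m/n$ in the maximum norm. By (3), $V(y,z)\ge1-mL/n$. If this number is positive, we apply Proposition 1. Otherwise there is nothing to prove. □

### 4.2 Maximal lattice-free sets

**Theorem 6.** *For every bounded maximal lattice-free set $B$, there is a constant $C$ such that the following hold for every $f\in\operatorname{int}B$ and every lifting $\pi$ of $N\ge2$ columns.*

*(i) Some cut with at most $m+C\log N$ rows has coefficients at most $\psi(r)$ and $\pi(w)$.*

*(ii) If $0<\delta\le1/2$ and $\beta=1-CL\delta>0$, then some cut with at most $m+C\log(1/\delta)$ rows has coefficients at most $\psi(r)/\beta$ and $\pi(w)/\beta$.*

*Proof.* Let $K$ be the output of Algorithm 4, with $\delta=0$ in case (i). The translated columns lie in $[0,1]^m+(B-B)$. So each class has at most $N$ cells in case (i) and $O(\delta^{-m})$ cells in case (ii), and $K$ has the stated number of rows.

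We verify (4). Let $z\in\mathbb Z^m$ and $y\ge0$, with $Ky$ integral. We may assume $\pi y<1$. The *weight* of a set of columns is the sum of their entries in $y$. Every class has integral weight, and the weight of $W_*$ is less than $1/\theta\le h$. We make $y$ integral one class at a time.

First, consider a class $W_g$ of weight $n>h$. We have $V=\max_iV_i$, where

$$V_i(y,z)=\lambda_i(z-f)+\sum_wy_w\big(\pi(w)-\lambda_i(w)\big).$$

For $w\in W_g$, let $E_i(w)=\pi(w)-\lambda_i(w-g)$, which is nonnegative by Lemma 3. Let $A_i=\sum_{w\in W_g}y_wE_i(w)$. The class contributes $A_i-n\lambda_i(g)$ to $V_i$. Since

$$\sum_{w\in W_g}y_w\sum_{i:A_i>0}\frac{E_i(w)}{A_i}\le\ell,$$

some $\hat w\in W_g$ with $y_{\hat w}>0$ satisfies $E_i(\hat w)\le\ell A_i/n$ for all $i$ with $A_i>0$. The same inequality holds when $A_i=0$, since then $E_i(\hat w)=0$.

Let $n'$ be the remainder of $n$ modulo $P$. Replace the entries of $y$ in this class by $n'$ copies of $\hat w$, and replace $z$ by the integer point $z-(n-n')g$. Then $V_i$ changes by $n'E_i(\hat w)-A_i$. This is at most zero, because $n'\ell\le h<n$. So $V$ does not increase.

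Next, consider a class of weight at most $h$. By Proposition 2, each of its cells has integral weight. Move the weight of each cell to its column of least coefficient. This increases $V$ by at most $hL\delta$.

The final vector is integral, so its value is at least one by (3). Hence the original value was at least $1-(P^m+1)hL\delta$, and Proposition 1 gives both statements. □

### 4.3 Cuts without additional rows

Let $\Lambda\supseteq\mathbb Z^m$ be a lattice with no point in $\operatorname{int}B$, and let $U$ be the inverse of a basis matrix of $\Lambda$. Then $U$ is integral and $UB$ is lattice-free. The corresponding $m$-row cut has coefficients $\psi(r)$ and

$$\psi_\Lambda(w)=\min_{g\in\Lambda}\psi(w-g).$$

We call such a lattice *admissible*.

**Theorem 7.** *For every bounded maximal lattice-free set $B$, there is $\theta_0>0$ with the following property. For every $f\in\operatorname{int}B$ and every lifting $\pi$, some admissible lattice $\Lambda\subseteq\frac1P\mathbb Z^m$ satisfies*

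$$\pi(w)\ \ge\ \min\{\psi_\Lambda(w),\theta_0\}\ \ge\ \frac{\theta_0}{\mu}\,\psi_\Lambda(w)\qquad\forall w\in W.$$

*Proof.* Choose $\tau>0$ such that $d_i(x)\ge\tau$ for all $i$ and all of the finitely many points $x\in\frac1P\mathbb Z^m\cap\operatorname{int}B$. Let $\theta_0=\min\{\theta,\tau/P^m\}$. For each $w$ with $\pi(w)<\theta_0$, take $g_w$ from Lemma 3. Let $\Lambda$ be generated by $\mathbb Z^m$ and these points. The first inequality holds by construction. The second holds because $\psi_\Lambda\le\mu$ and $\theta_0\le1\le\mu$.

It remains to show that $\Lambda$ is admissible. Suppose $x\in\Lambda\cap\operatorname{int}B$. The group $\Lambda/\mathbb Z^m$ has at most $P^m$ elements. So there are nonnegative integers $y_w$, with sum less than $P^m$, such that $z=x+\sum y_wg_w$ is integral.

Let $c=\pi y<\tau$ and $r=\sum y_w(w-g_w)$. Then $\psi(r)\le c$, so $r=c(x'-f)$ for some $x'\in B$. For every $i$,

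$$c+\lambda_i(x-f-r)=1+\frac{c\,d_i(x')-d_i(x)}{d_i(f)}<1.$$

Since $z-f-Wy=x-f-r$, this contradicts (3). □

**Corollary 8.** *Let $B$ be bounded and maximal. There is a constant $C$ such that $\psi^*\le C\pi$ for all $f\in\operatorname{int}B$ and all liftings $\pi$ if and only if $\mathbb Z^m$ is the only admissible lattice. This is always the case for $m=2$.*

*Proof.* Sufficiency is Theorem 7. Conversely, if $\Lambda$ is admissible and $w\in\Lambda\setminus\mathbb Z^m$, then $\pi(w)=0$ is a lifting, while $\psi^*(w)>0$.

For $m=2$, consider $\operatorname{conv}\{z_1,z_2,z_3\}$. Each $d_i$ vanishes on at most one of these three points, so every proper convex combination of them lies in $\operatorname{int}B$. Hence they span a triangle that contains no other point of an admissible $\Lambda$. The edges of this triangle therefore generate $\Lambda$, and $\Lambda=\mathbb Z^2$. □

**Example 9.** In three dimensions a finer lattice may be needed. The tetrahedron

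$$|x_1+x_2-1|\le1+4x_3,\qquad|x_1-x_2|\le1-4x_3$$

is lattice-free, and each of its facets has a point of $\{0,1\}^2\times\{0\}$ in its relative interior. It is therefore maximal. It lies in the slab $|x_3|\le1/4$, so $\mathbb Z^2\times\frac12\mathbb Z$ is admissible. □

## 5 Worst-case instances

In this section, we prove the lower bounds. We write $\alpha(q)$ for the left-hand side of (2) at $q=(s,y)$.

### 5.1 Two tools

For $K\in\mathbb Z^{M\times W}$, let $S_K$ be the set of real points $(s,y)\ge0$ for which both $Ky$ and the vector $x$ in (1) are integral. It contains every feasible point of (1). The first lemma produces points that satisfy all $M$-row cuts at once.

**Lemma 10.** *(i) If $q$ is componentwise at least some point of $\operatorname{conv}S_K$ for every $K\in\mathbb Z^{M\times W}$, then $q\in C_M$.*

*(ii) Let $X$ be a finite set of feasible points with $\alpha=1$, let $\xi$ be a vector, and let $\Theta\ge1$. Suppose that every $S_K$ contains a point*

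$$q_K=\sum_{q\in X}\vartheta_qq+\gamma\xi,\qquad\text{where }\sum_q\vartheta_q=1,\quad\vartheta_q\le\Theta,\quad\gamma\ge1.$$

*Then $C_M$ contains a point with $\alpha=1+\alpha(\xi)/(\Theta|X|)$.*

*Proof.* (i) Consider an $M$-row cut, given by $U$ and a gauge $\psi'$. For any $K$ and any point of $S_K$,

$$\sum_r\psi'(Ur)s_r+\sum_w\psi'(Uw+K_w)y_w\ge\psi'(Ux+Ky-Uf)\ge1.$$

The coefficients are nonnegative, so $q$ satisfies this inequality. Taking the infimum over $K$ shows that $q$ satisfies the cut.

(ii) Let $\bar q$ be the average of $X$, and let $\nu=1/(\gamma\Theta|X|)$. Then

$$\bar q+\frac{\xi}{\Theta|X|}=\nu q_K+\sum_{q\in X}\Big(\frac1{|X|}-\nu\vartheta_q\Big)q.$$

The right-hand side is a convex combination of points of $S_K$, and the left-hand side does not depend on $K$. Now apply (i). □

The second lemma extends a lifting by new columns, which we call *closing columns*.

**Lemma 11.** *Let $\pi$ be a lifting on $W$, and let $\varphi(v)=\inf\{\pi y+\psi^*(v-Wy):y\in\mathbb Z_+^W\}$. For finitely many $v$ with $\varphi(v)\le1/2$, add the column $-f-v$ with coefficient $1-\varphi(v)$. The result is a lifting.*

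*Proof.* We check (3). It holds by assumption if no new column is used. It also holds if the new columns are used at least twice, since their coefficients are at least $1/2$. If exactly one is used, (3) follows from the definition of $\varphi$. □

### 5.2 Maximal sets

**Theorem 12.** *Let $B$ be bounded and maximal, and suppose that the trivial lifting is not optimal at $f$. There is $c>0$ such that, for every $M\ge1$, some lifting of $2^{M+1}+1$ columns, with a suitable $R$, has $\alpha\le1-c\,6^{-M}$ at a point of $C_M$.*

*Proof.* We first find a region in which the trivial lifting can be improved by a coefficient below $1/2$. If a lifting has $\pi(w)<\psi^*(w)$, then (3) gives

$$\psi^*(w)+\psi^*(-f-w)>1. \tag{5}$$

Condition (5) is open and invariant under $w\mapsto-f-w$. So we may assume that none of $w$, $w+f$ and $2w+f$ is integral, and that $\psi^*(w)\le\psi^*(-f-w)$. Let $t_0=\min\{1/2,\psi^*(w)\}>0$. Then

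$$nt_0+\psi^*(-f-nw)>1\qquad\text{for all integers }n\ge1.$$

If $t_0=\psi^*(w)$, this follows from (5) and subadditivity. If $t_0=1/2$, it follows from $\psi^*(-f-w)>1/2$ and $\psi^*(-f-2w)>0$.

For coefficients above $t_0/2$, only the finitely many $n\le2/t_0$ matter in (3). By continuity, there are $t\in(t_0/2,t_0)$ and a neighborhood of $w$ such that the constant $t$ is a lifting on every finite subset of this neighborhood.

We now define the instance. The continuous rays are $u_1=z_1-f$, $u_2=z_2-f$ and $u_0=(u_1+u_2)/2$. They satisfy $\psi(u_1)=\psi(u_2)=1>\psi(u_0)$. Let $J=2^M+1$, and let $0=n_1<\dots<n_J=3^M$ be the first $J$ integers whose ternary digits are all $0$ or $1$. None of them is the average of two others. Let $\delta=\delta_03^{-M}$, where $\delta_0\le1$ is small and independent of $M$. With $\Delta_l=n_{l+1}-n_l$, define

$$w_j=w+\delta n_j(u_1-u_2),\qquad v_l=w_l+\delta\Delta_lu_1=w_{l+1}+\delta\Delta_lu_2.$$

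Give each of $w_1,\dots,w_J$ the coefficient $t$.

We claim that $\varphi(v_l)=t+\delta\Delta_l\le1/2$ for small $\delta_0$. Using no column costs $\psi^*(v_l)$, which is close to $\psi^*(w)>t$. Using two or more columns costs at least $2t$. Using $w_j$ alone costs

$$t+\delta\Delta_l\,\psi\big(u_1+b(u_2-u_1)\big),\qquad b=\frac{n_j-n_l}{\Delta_l}\notin(0,1).$$

By convexity this is at least $t+\delta\Delta_l$, with equality for $j=l$ and $j=l+1$. This proves the claim. We add the closing columns of $v_1,\dots,v_{J-1}$.

Let $\mathbf s_i$, $\mathbf y_j$ and $\bar{\mathbf y}_l$ be the unit vectors of the rays, the columns $w_j$ and the closing columns. Let $X$ consist of $\mathbf s_1$, $\mathbf s_2$ and the points

$$q_l=\mathbf y_l+\bar{\mathbf y}_l+\delta\Delta_l\mathbf s_1,\qquad q_l'=\mathbf y_{l+1}+\bar{\mathbf y}_l+\delta\Delta_l\mathbf s_2.$$

These $2J$ points are feasible and have $\alpha=1$. Let $\xi=\delta\big(\mathbf s_0-\frac12\mathbf s_1-\frac12\mathbf s_2\big)$.

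Given $K$, there are $i<j$ with $K_{w_i}\equiv K_{w_j}\pmod2$. The average $\bar n=(n_i+n_j)/2$ lies between some $n_l$ and $n_{l+1}$, at distance at least $1/2$ from both. The point

$$q_K=\tfrac12(\mathbf y_i+\mathbf y_j)+\bar{\mathbf y}_l+\delta(n_{l+1}-\bar n)\mathbf s_1+\delta(\bar n-n_l)\mathbf s_2+\xi$$

is nonnegative and has $x=0$, so it belongs to $S_K$. Moreover,

$$q_K-\xi=q_l+\tfrac12(\mathbf y_i-\mathbf y_l)+\tfrac12(\mathbf y_j-\mathbf y_l)+\delta(\bar n-n_l)(\mathbf s_2-\mathbf s_1).$$

Expand the differences using $\mathbf y_{a+1}-\mathbf y_a=q_a'-q_a+\delta\Delta_a(\mathbf s_1-\mathbf s_2)$. This writes $q_K-\xi$ as an affine combination of $X$ with coefficients at most $2$. By Lemma 10, $C_M$ contains a point with $\alpha=1-\delta(1-\psi(u_0))/(4J)$. □

### 5.3 Non-maximal sets

When $B$ is not maximal, columns with arbitrarily small coefficients can improve on $\psi$ near the origin. We use them to encode a knapsack problem.

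Let $\omega_1,\dots,\omega_J$ be distinct positive integers. An integer is *representable* if it equals $\omega y$ for some $y\in\mathbb Z_+^J$. Let $G$ be a finite set of positive integers that are not representable. We call $(\omega,G)$ *$M$-resistant* if, for every $K\in\mathbb Z^{M\times J}$, some $y\in\mathbb R_+^J$ has $Ky\in\mathbb Z^M$ and $\omega y\in G$. Its *size* $T$ is the largest among the elements of $G$ and the products $\omega_1\omega_j$.

**Lemma 13.** *For every $M\ge2$, there is an $M$-resistant pair (i) with $J=M+2$ and $|G|=1$, and another (ii) of size $2^{O(\log^4M)}$.*

*Proof.* (i) Take distinct primes $p_1,\dots,p_J>J$, with product $\Pi$. Let $\omega_j=\Pi/p_j$ and $G=\{n\}$, where $n=(J-1)\Pi-\sum_j\omega_j$. In the variables $t_j=(y_j+1)/p_j$, the equation $\omega y=n$ reads $\sum_jt_j=J-1$. If $y\ge0$ is an integral solution, then reducing modulo each $p_j$ shows that every $t_j$ is a positive integer. This is impossible, so $n$ is not representable.

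Given $K$, choose an integer vector $v\ne0$ with $\sum_jv_j=0$ and $\sum_jv_jp_jK_j=0$. Since $\sum_j1/p_j<1$, there is $b\in[0,1]$ such that $bv$ is not integral and no $bv_j$ has its fractional part in $(0,1/p_j)$. Let $t_j\in(0,1]$ be congruent to $bv_j$ modulo one. Then $\sum_jt_j$ is an integer smaller than $J$. Increase $t_1$ by an integer to make the sum $J-1$. The vector with entries $y_j=p_jt_j-1$ is as required.

(ii) Choose a prime $q=O(\log M)$ with $M+(6q)^3\le2^q$. Let $\mathcal F$ be the family of subsets of $\{1,\dots,6q\}$ with $2q-1$ elements. Call $A,A'\in\mathcal F$ *adjacent* if $|A\cap A'|=q-1$.

We first show that, for any vectors $v(A)\in\mathbb F_q^{2^q}$, some $v(A_0)$ lies in the span of the vectors of the sets adjacent to $A_0$. Suppose not. Then for each $A'$ there is a linear functional that equals $1$ at $v(A')$ and vanishes on the vectors of its adjacent sets. Evaluating these functionals gives an $\mathcal F\times\mathcal F$ matrix of rank at most $2^q$, with unit diagonal and with zeros at adjacent pairs.

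Multiply this matrix entrywise by the matrix with entries $\binom{|A\cap A'|}{q-1}$. The latter counts common subsets with $q-1$ elements, so its rank is at most $\binom{6q}{q-1}$. Modulo $q$, its entries are nonzero exactly at equal or adjacent pairs. The product is therefore diagonal and nonsingular. Since rank is submultiplicative under entrywise products,

$$\binom{6q}{2q-1}\le2^q\binom{6q}{q-1}.$$

This is false, since the ratio of the two binomial coefficients is $\prod_{j=q}^{2q-1}(6q-j+1)/j>2^q$.

Now let $\chi(A)\in\{0,1\}^d$, with $d\le(6q)^3$, record which sets of at most three elements are contained in $A$. Given $K\in\mathbb Z^{M\times\mathcal F}$, apply the claim to the vectors $(\chi(A),K_A)$ modulo $q$, padded with zeros. We obtain $A_0$ and a linear dependence that involves $A_0$, with coefficient one, and at most $2^q$ adjacent sets. Take its coefficients in $\{0,\dots,q-1\}$ and divide them by $q$. This gives $y\ge0$ such that

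$$y_{A_0}=1/q,\qquad\sum_Ay_A\le2^q,\qquad Ky\text{ and }g:=\sum_Ay_A\chi(A)\text{ are integral}.$$

The vector $g$ is not a nonnegative integer combination of the $\chi(A)$. Indeed, every polynomial of degree at most three in $j=|A\cap A_0|$ is a linear function of $\chi(A)$. The polynomial $(j-q+1)^2(2q-1-j)$ is nonnegative on $\mathcal F$, and vanishes exactly at $A_0$ and its adjacent sets. So every nonnegative representation of $g$ uses only these sets. The polynomial $(j-q+1)/q$ then shows that the coefficient of $A_0$ must be $1/q$.

Finally, let $Q=2^q+1$, and read vectors in $\{0,\dots,Q-1\}^d$ as integers in base $Q$, with the coordinate of the empty set as the leading digit. Let $\omega_A$ be the integer of $\chi(A)$, and let $G$ consist of the positive integers below $Q^d$ that are not representable. Since $\omega_A\ge Q^{d-1}$, a representation of $\omega y<Q^d$ would have fewer than $Q$ terms. It would involve no carries, and so it would give a representation of $g$. Hence $\omega y\in G$. The size is at most $Q^{2d}=2^{O(q^4)}$. □

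**Theorem 14.** *Let $B$ be a bounded lattice-free set that is not maximal, and let $f\in\operatorname{int}B$. There is $c>0$ such that every $M$-resistant pair of size $T$ yields a lifting of at most $2J+|G|$ columns that, with a suitable $R$, has $\alpha\le1-c/T^4$ at a point of $C_M$.*

*Proof.* Let $\tilde B\supsetneq B$ be lattice-free, and let $\tilde\psi\le\psi$ be the gauge of $\tilde B-f$. The two gauges differ in some direction. So there is $0<\eta\le1$ such that, for any $T$, we can choose $u$ with

$$\tilde\psi(u)\le1,\qquad\psi(u)=1+\eta/T.$$

Let $R=\{u\}$ and $\delta=\delta_0/T$, where $\delta_0\le1/4$ is so small that $\psi^*(v)=\psi(v)$ whenever $\psi(v)\le2\delta_0$. Take the columns $\delta\omega_ju$, with coefficients $\delta\omega_j$. They form a lifting, because each coefficient is at least the value of $\tilde\psi$ at its column.

For a positive integer $n\le T$, let $n^-$ be the largest representable integer not exceeding $n$. Then

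$$\varphi(\delta nu)=\delta n+\delta\eta(n-n^-)/T\le1/2.$$

Indeed, columns of total weight $t\le n$ lead to the cost $\delta t+\psi(u)\delta(n-t)$, while a larger weight costs at least $\delta(n+1)$. Add the closing column of $\delta nu$, with unit vector $\bar{\mathbf y}_n$, for each $n\in G$ and each $n=\omega_1\omega_j$ with $j\ge2$.

Let $\mathbf s$ and $\mathbf y_j$ be the unit vectors of the ray and of the first $J$ columns. For $n\in G$, fix $y^n\in\mathbb Z_+^J$ with $\omega y^n=n^-$. Let $X$ consist of the points

$$q_n=y^n+\bar{\mathbf y}_n+\delta(n-n^-)\mathbf s\qquad(n\in G),$$

$$\omega_1\mathbf y_j+\bar{\mathbf y}_{\omega_1\omega_j}\quad\text{and}\quad\omega_j\mathbf y_1+\bar{\mathbf y}_{\omega_1\omega_j}\qquad(j\ge2).$$

They are feasible, they have $\alpha=1$, and there are at most $3T$ of them. Let $\xi=\mathbf y_1/\omega_1-\delta\mathbf s$, so that $\alpha(\xi)=-\delta\eta/T$.

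Given $K$, resistance provides $y\in\mathbb R_+^J$ and $n=\omega y\in G$ such that $q_K=y+\bar{\mathbf y}_n$ belongs to $S_K$. We have

$$q_K=q_n+\sum_{j\ge2}\frac{y_j-y_j^n}{\omega_1}(\omega_1\mathbf y_j-\omega_j\mathbf y_1)+(n-n^-)\xi.$$

Each vector in the sum is a difference of two points of $X$. Also $|y_j-y_j^n|\le T$ and $n-n^-\ge1$. Lemma 10, with $\Theta=T$, gives a point of $C_M$ with $\alpha\le1-\delta_0\eta/(3T^4)$. □

We can now collect the results.

**Theorem 15.** *Let $B\subseteq\mathbb R^m$ be a bounded lattice-free set and let $f\in\operatorname{int}B$. As $N$ and $k$ tend to infinity, $\rho(N)$ and $e(k)$ satisfy the bounds of Table 1.*

*Proof.* The first line holds by definition. The second follows from Theorems 6 and 12. The third follows from Theorems 5 and 14, using Lemma 13(i) for $\rho$ and Lemma 13(ii) for $e$. In the lower bounds we take $M=m+k$. □

### 5.4 Bad triangles and corner polyhedra

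The running time in [15] is uniform over all maximal sets in the plane. The next proposition shows that the strength of the resulting cuts is not.

**Proposition 16.** *For every $M\ge2$ and $\varepsilon>0$, there are a maximal lattice-free triangle of type 3, an interior point $f$, and a lifting of $M+2$ columns with $\alpha<\varepsilon$ at a point of $C_M$.*

*Proof.* Take $\omega$ and $n$ from Lemma 13(i). Let $0<\eta<1/4$, let $Q>n+\max_j\omega_j/\eta$ be prime, and let $\nu$ be an integer with $\nu n\equiv1\pmod Q$. Let $f=(1/Q,1)$ and

$$B=\{x:\ x_2\ge-\eta x_1,\ \ x_1\ge\eta(x_2-1),\ \ x_1+(1-2/Q)x_2\le1\}.$$

This triangle lies in $-2\eta\le x_2<2$. Its sections at heights $0$ and $1$ are $[0,1]$ and $[0,2/Q]$. Its only integer points are $(0,0)$, $(0,1)$ and $(1,0)$, one in the relative interior of each edge, so it has type 3.

Give each column $(-\nu\omega_j/Q,0)$ the coefficient $2\eta$. To check (3), let $y\ne0$ be a nonnegative integer vector with $c=\pi y<1$. We must show that $f+Wy+(1-c)(B-f)$ is lattice-free. Since $c\ge2\eta$, this set lies in $0<x_2<2$. Its section at height $1$ has center $(1-\nu\,\omega y)/Q$ and radius less than $1/Q$. The center is not an integer, because $\omega y$ and $n$ are distinct and both lie in $[0,Q)$. So the section contains no integer point.

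By resistance, every $S_K$ contains a point $(0,y)$ with $\omega y=n$. By Lemma 10(i), the point with $s=0$ and $y_j=n/\omega_j$ belongs to $C_M$. It has $\alpha=2\eta\sum_jn/\omega_j$, which is less than $\varepsilon$ for small $\eta$. □

Lemma 13(ii) also shows that a number of rows polylogarithmic in the denominator of the data cannot approximate a general corner polyhedron.

**Corollary 17.** *For every $M\ge2$, there are a one-row relaxation (1), with $R=\emptyset$ and common denominator $D\le2^{O(\log^4M)}$, and a nonnegative linear objective that is at least $D$ on (1) and at most $\sqrt D$ at a point of $C_M$.*

*Proof.* Take the pair of Lemma 13(ii), and let $F=4T+1$ and $D=F^4$. Let $a$ list the weights $2\omega_j$, and $F-2n$ for $n\in G$. A nonnegative integral solution of $ay=F$ would use exactly one odd weight, and would then represent an element of $G$. So there is none. Hence $ay\ge F+D$ on the relaxation $x=(ay-F)/D$.

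Every $S_K$ contains a real solution of $ay=F$. By Lemma 10(i), $C_M$ contains the point with entries $F/a_j$. There are fewer than $F$ weights, so its objective value is at most $F^2$. □

## 6 Conclusion

We have measured what is given up by using the trivial lifting. For a fixed bounded maximal lattice-free set, the loss is at most a constant factor once the rows are suitably combined, and in two dimensions no combination is needed. Every other lifting is dominated by a trivial lifting in logarithmically many more dimensions. Maximality is exactly the property that makes this possible.

Two questions remain open. First, our upper bounds show that a suitable cut exists, but they start from a given lifting and do not provide a practical way to search for one. Second, for non-maximal sets we do not know whether $e(k)$ decays only polynomially.

## References

[1] N. Alon. The Shannon capacity of a union. *Combinatorica*, 18:301–310, 1998.

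[2] G. Averkov and A. Basu. Lifting properties of maximal lattice-free polyhedra. *Mathematical Programming*, 154:81–111, 2015.

[3] G. Averkov, A. Basu, and J. Paat. Approximation of corner polyhedra with families of intersection cuts. *SIAM Journal on Optimization*, 28:904–929, 2018.

[4] E. Balas and R. G. Jeroslow. Strengthening cuts for mixed integer programs. *European Journal of Operational Research*, 4:224–234, 1980.

[5] A. Basu, P. Bonami, G. Cornuéjols, and F. Margot. On the relative strength of split, triangle and quadrilateral cuts. *Mathematical Programming*, 126:281–314, 2011.

[6] A. Basu, M. Campêlo, M. Conforti, G. Cornuéjols, and G. Zambelli. Unique lifting of integer variables in minimal inequalities. *Mathematical Programming*, 141:561–576, 2013.

[7] A. Basu, M. Conforti, G. Cornuéjols, and G. Zambelli. Maximal lattice-free convex sets in linear subspaces. *Mathematics of Operations Research*, 35:704–720, 2010.

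[8] A. Basu, S. S. Dey, and J. Paat. Nonunique lifting of integer variables in minimal inequalities. *SIAM Journal on Discrete Mathematics*, 33:755–783, 2019.

[9] A. Basu and S. Sankaranarayanan. Can cut-generating functions be good and efficient? *SIAM Journal on Optimization*, 29:1190–1210, 2019.

[10] M. Conforti, G. Cornuéjols, and G. Zambelli. A geometric perspective on lifting. *Operations Research*, 59:569–577, 2011.

[11] S. Dash, O. Günlük, and D. A. Morán R. Lattice closures of polyhedra. *Mathematical Programming*, 181:119–147, 2020.

[12] S. S. Dey and L. A. Wolsey. Two row mixed-integer cuts via lifting. *Mathematical Programming*, 124:143–174, 2010.

[13] P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1:357–368, 1981.

[14] M. L. Fredman and J. Komlós. On the size of separating systems and families of perfect hash functions. *SIAM Journal on Algebraic and Discrete Methods*, 5:61–68, 1984.

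[15] R. Fukasawa, L. Poirrier, and Á. S. Xavier. The (not so) trivial lifting in two dimensions. Manuscript, University of Waterloo, 2016.

[16] R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra. *Mathematical Programming*, 3:23–85, 1972.

[17] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[18] E. Lubetzky and U. Stav. Nonlinear index coding outperforming the linear optimum. *IEEE Transactions on Information Theory*, 55:3544–3551, 2009.

[19] M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47:720–749, 2022.

[20] J. Paat, M. Schlöter, and R. Weismantel. The integrality number of an integer program. *Mathematical Programming*, 192:271–291, 2022.

[21] G. Zambelli. On degenerate multi-row Gomory cuts. *Operations Research Letters*, 37:21–22, 2009.
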